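# Counting Self-Rejecting Sets: A Simpler Proof that Slow Internal Growth Implies PAC

Claude

*Autonomous unpublished manuscript*

## Abstract

Berger & Jungers (2026) proved that a scenario decision algorithm is PAC whenever its internal growth function $\tau$ is sub-exponential, and gave an explicit sufficient sample size. This paper derives their theorem from a single count. Resample some of the $m$ scenarios, and call the resampled index set *self-rejecting* if the new decision violates every scenario that was removed. There are never more than $\tau(2m)$ such sets, and their expected number is exactly $\mathbb{E}[(1+R)^m]$, where $R$ is the risk. Markov's inequality then gives the theorem. The argument has no concentration step, no estimate of binomial coefficients and no parameter to tune. It also improves the confidence bound from $2e^{-\epsilon m/4}\tau(2m)$ to $(1+\epsilon)^{-m}\tau(2m)$, and removes the requirement $\epsilon m\ge 8$.

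## 1 Introduction

A scenario decision algorithm receives $m$ samples of a random constraint and returns a decision that satisfies them all. The *risk* of this decision is the probability that it violates a fresh constraint. The algorithm is *PAC* if enough samples make the risk small with high probability, uniformly over all distributions. Classical sufficient conditions are a finite VC dimension (Alamo et al., 2009) and a compression scheme (Margellos et al., 2015). Berger & Jungers (2026, Theorem 1) showed that a weaker condition, *slow internal growth*, already suffices.

In this paper, we obtain that theorem, including its quantitative part, from the inequality

$$\mathbb{E}\big[(1+R)^m\big]\le\tau(2m). \tag{1}$$

After recalling the setting (Section 2), we define self-rejecting sets (Section 3) and count them in two ways, which proves equation 1 and the theorem (Section 4). The proof uses only independence, linearity of expectation and Markov's inequality. We then compare it with earlier arguments (Section 5) and show that its exponent is optimal to first order in $\epsilon$ (Section 6).

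### Related works

The closest arguments fall into two groups.

(i) *Double sampling* goes back to Vapnik & Chervonenkis (1971). The proof of Berger & Jungers (2026), the only earlier proof of their theorem that we know of, follows the version of Haussler & Welzl (1987). We borrow from this tradition the device of exchanging coordinates between two samples; see Blumer et al. (1989), and also Steinke & Zakynthinou (2020). For VC classes, it is known that the constants can be improved by changing the size of the second sample (Shawe-Taylor et al., 1993).

(ii) *Moment arguments* interpret a power of a probability as an event about several fresh samples, and then count subsets of the pooled sample. They appear in scenario theory under structural assumptions on the algorithm (Campi & Garatti, 2008; Calafiore, 2026). Nearest to our proof are Høgsgaard (2026), on voting classifiers, and Hanneke & Kontorovich (2026, Lemma 4.3), on support vector machines. Both append a fixed number of fresh points, ask that all of them be errors, and count the subsets that can play this role.

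The first step of our Lemma 2 is the same interpretation of moments. Our contribution is to count *resampled* sets of *all sizes together*. They all share the single bound $\tau(2m)$, and their probabilities sum in closed form. We are not aware of an earlier appearance of equation 1.

**Notation** We write $\mathbb{N}=\{0,1,\ldots\}$ and $[m]=\{1,\ldots,m\}$. For a set $S$, $2^S$ is its power set and $S^*$ is the set of finite tuples over $S$. The law of $m$ independent samples from $\mu$ is $\mu^m$. We use the convention $0^0=1$.

## 2 Problem statement

The definitions in this section are those of Berger & Jungers (2026).

### 2.1 Algorithms and risk

Let $X$ be a set of constraints. The risk of a decision depends only on the set of constraints that it satisfies, so we identify the decision with this set.

**Definition 1.** A *scenario decision algorithm* is a map $A:X^*\to2^X$ that is *consistent*: every entry of $\boldsymbol{x}$ belongs to $A(\boldsymbol{x})$. Given a probability measure $\mu$ on $X$, its *risk* at $\boldsymbol{x}$ is $R(\boldsymbol{x})=1-\mu(A(\boldsymbol{x}))$.

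**Definition 2.** The algorithm $A$ is *PAC* if for all $\epsilon,\delta\in(0,1)$, some $N\in\mathbb{N}$ satisfies

$$\mu^m(\{\boldsymbol{x}\in X^m:R(\boldsymbol{x})>\epsilon\})\le\delta$$

for all integers $m\ge N$ and all probability measures $\mu$ on $X$.

Like Berger & Jungers (2026), we take the sets under consideration to be measurable. We need this only for the sets $\{(\boldsymbol{x},z)\in X^m\times X:z\in A(\boldsymbol{x})\}$.

### 2.2 Internal growth

**Definition 3.** For $S\subseteq X$, let $\sigma(S)=\{A(\boldsymbol{x})\cap S:\boldsymbol{x}\in S^*\}$. The *internal growth function* of $A$ is

$$\tau(m)=\max\{|\sigma(S)|:S\subseteq X,\ |S|\le m\}.$$

The algorithm has *slow internal growth* if $\tau(m)\in O(r^m)$ for every $r>1$.

**Example 1** (Threshold). Let $X=[0,1]$ and $A(x_1,\ldots,x_m)=[0,\max_i x_i]$, with output $\emptyset$ on the empty tuple. For finite $S$, the members of $\sigma(S)$ are the initial segments of $S$. Hence, $\tau(m)=m+1$. ◁

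## 3 Self-rejecting sets

In this section, we introduce the only auxiliary notion of the proof. Given $\boldsymbol{x},\boldsymbol{y}\in X^m$ and $J\subseteq[m]$, let $\boldsymbol{x}^J\in X^m$ be the tuple obtained from $\boldsymbol{x}$ by replacing $x_i$ with $y_i$ for each $i\in J$.

**Definition 4.** The set $J$ is *self-rejecting* if $x_i\notin A(\boldsymbol{x}^J)$ for all $i\in J$. We denote by $K(\boldsymbol{x},\boldsymbol{y})$ the number of self-rejecting subsets of $[m]$, including the empty set.

**Example 2.** Let $A$ be as in Example 1, $\boldsymbol{x}=(0.9,0.6,0.3)$ and $\boldsymbol{y}=(0.1,0.5,0.7)$. The set $J=\{1,2\}$ is self-rejecting, because $A(\boldsymbol{x}^J)=A(0.1,0.5,0.3)=[0,0.5]$ contains neither $0.9$ nor $0.6$. The only other self-rejecting sets are $\emptyset$ and $\{1\}$, so $K(\boldsymbol{x},\boldsymbol{y})=3$. ◁

## 4 From self-rejecting sets to PAC

We now state and prove the main result.

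**Theorem 1.** *Let $A$ be a scenario decision algorithm.*

*(a) For every probability measure $\mu$ on $X$, $m\in\mathbb{N}$ and $\epsilon\in(0,1)$,*

$$\mu^m(\{\boldsymbol{x}\in X^m:R(\boldsymbol{x})>\epsilon\})\le(1+\epsilon)^{-m}\tau(2m).$$

*(b) If $A$ has slow internal growth, it is PAC. More precisely, for all $\epsilon,\delta\in(0,1)$, there is $N\in\mathbb{N}$ such that $2e^{-\epsilon m/4}\tau(2m)\le\delta$ for all $m\ge N$, and every such $N$ is valid in Definition 2.*

Part (b) is Theorem 1 of Berger & Jungers (2026), without their additional requirement $\epsilon N\ge8$.

### Proof of Theorem 1

Fix $\mu$ and $m$. We first bound $K$, and then compute its mean.

**Lemma 1.** *For all $\boldsymbol{x},\boldsymbol{y}\in X^m$, we have $K(\boldsymbol{x},\boldsymbol{y})\le\tau(2m)$.*

*Proof.* Let $S=\{x_1,\ldots,x_m,y_1,\ldots,y_m\}$, and let $J$ be self-rejecting. The set $A(\boldsymbol{x}^J)$ omits $x_i$ for $i\in J$ by definition, and contains $x_i$ for $i\notin J$ by consistency. Thus,

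$$J=\{i\in[m]:x_i\notin A(\boldsymbol{x}^J)\cap S\}.$$

Hence, $J\mapsto A(\boldsymbol{x}^J)\cap S$ is an injection from the self-rejecting sets into $\sigma(S)$, and $|S|\le2m$. □

**Lemma 2.** *If $\boldsymbol{x},\boldsymbol{y}\sim\mu^m$ are independent, then $\mathbb{E}[K(\boldsymbol{x},\boldsymbol{y})]=\mathbb{E}[(1+R(\boldsymbol{x}))^m]$.*

*Proof.* Fix $J\subseteq[m]$. The removed entries $(x_i)_{i\in J}$ are i.i.d. with law $\mu$ and independent of $\boldsymbol{x}^J$. So, given $\boldsymbol{x}^J$, the set $J$ is self-rejecting with probability $R(\boldsymbol{x}^J)^{|J|}$. Since $\boldsymbol{x}^J$ has the same law as $\boldsymbol{x}$, summing over $J$ gives

$$\mathbb{E}[K(\boldsymbol{x},\boldsymbol{y})]=\sum_{J\subseteq[m]}\mathbb{E}\big[R(\boldsymbol{x})^{|J|}\big]=\mathbb{E}\big[(1+R(\boldsymbol{x}))^m\big].\qquad\square$$

*Proof of Theorem 1.* Lemmas 1 and 2 give equation 1, and (a) follows by Markov's inequality.

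For (b), slow internal growth with $r=e^{\epsilon/10}$ gives $2e^{-\epsilon m/4}\tau(2m)\in O(e^{-\epsilon m/20})$, so $N$ exists. Every such $N$ is valid by (a), because $e^{\epsilon/4}\le2^\epsilon\le1+\epsilon$ for $\epsilon\in[0,1]$. □

**Remark 1.** The proof does not require the samples to be distinct, so $\mu$ may have atoms. The algorithm may depend on the order and multiplicities of its inputs, and it need not be stable or monotone.

## 5 Connections with other proofs

In this section, we identify the steps of earlier arguments that are no longer needed. Nothing here is used in Section 4.

### 5.1 Double sampling

The proof of Berger & Jungers (2026) passes through three events.

1. It starts from the event that the risk exceeds $\epsilon$.
2. It moves to the event that, in addition, a second sample contains more than $\epsilon m/2$ violations. This uses Chebyshev's inequality for a binomial variable, and costs a factor $2$ and the condition $\epsilon m\ge8$.
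3. It enlarges that event to one quantified over all of $\sigma(S)$. This is bounded by a random split of the pooled sample, a union bound and an estimate for sampling without replacement.

Section 4 replaces the second step by an identity and the third by an injection. No threshold on the number of violations is introduced.

### 5.2 Appending a fixed number of violations

The method of Høgsgaard (2026) and Hanneke & Kontorovich (2026) can be adapted to internal growth. This gives the shortest alternative that we know of, so we describe it for comparison.

Draw $m+k$ samples, and count the $k$-sets of indices whose constraints are all violated by the decision computed from the other $m$. Reasoning as in Lemmas 1 and 2 gives

$$\binom{m+k}{k}\,\mathbb{E}[R^k]\le\tau(m+k). \tag{2}$$

After Markov's inequality, exponential decay must still be extracted from equation 2. One chooses $k=\lfloor\epsilon m/2\rfloor$, estimates the binomial coefficient to get $\binom{m+k}{k}\epsilon^k\ge2^k$, pays a factor $2$ for the rounding, and uses $\tau(m+k)\le\tau(2m)$. The result is the confidence bound $2\cdot2^{-\epsilon m/2}\tau(2m)$.

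Equation 1 takes no more work to prove than equation 2, and it removes this whole second stage. It is already an exponential moment bound, and one experiment serves every $\epsilon$. The advantage is one of simplicity: with a more careful choice of $k$, equation 2 can be numerically sharper.

## 6 How sharp is the bound?

Since $1+\epsilon\ge2^\epsilon$, Theorem 1(a) shows that with confidence $1-\delta$, the risk after $m\ge1$ samples is at most

$$\frac1m\log_2\frac{\tau(2m)}{\delta}.$$

The original bound certifies the level $\frac4m\ln\frac{2\tau(2m)}{\delta}$, which is larger by a factor of more than $4\ln2\approx2.77$. For small $\epsilon$, little further gain in the exponent is possible:

**Proposition 1.** *Fix $\epsilon\in(0,1)$. Suppose that $C,c>0$ satisfy $\mu^m(\{\boldsymbol{x}:R(\boldsymbol{x})>\epsilon\})\le Ce^{-cm}\tau(2m)$ for all $\mu$, all $m$ and all algorithms with slow internal growth. Then, $c\le-\ln(1-\epsilon)$.*

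*Proof.* Take $A$ from Example 1 and $\mu$ uniform on $[0,1]$. The risk exceeds $\epsilon$ exactly when all samples are below $1-\epsilon$. Hence, $(1-\epsilon)^m\le Ce^{-cm}(2m+1)$ for all $m$. Take $m$-th roots and let $m\to\infty$. □

Theorem 1(a) achieves $c=\ln(1+\epsilon)$. Both this value and the upper limit in Proposition 1 are $\epsilon+O(\epsilon^2)$.

## 7 Conclusion

We proved the theorem of Berger & Jungers (2026), with a smaller confidence bound and one condition fewer, by counting self-rejecting sets. Consistency bounds their number by $\tau(2m)$, and independence identifies their mean as $\mathbb{E}[(1+R)^m]$. Since consistency enters only in Lemma 1, a natural next step is to adapt that lemma to algorithms that may discard some of their scenarios.
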